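\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pp}{\mathcal{P}_+}
\newcommand{\ID}{\mathrm{ID}_+}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fmax}{\Box\hspace{-.55em}\lor}
\newcommand{\bmax}{\cup\hspace{-.52em}\lor}

\begin{document}

\title{Max-convolution semigroups as ruin probabilities:\\ Kendall's identity for random matrices\\ and for free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
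\maketitle

\begin{abstract}
We show that Ueda's operator $\Psi$, which turns classical convolution powers into max-convolution powers, is a ruin probability. We extend the ruin problem to $N\times N$ matrix subordinators with complex Gaussian rank-one jumps, and compute the mean measure of the ruin times exactly for almost every spending rate above the drift (for every such rate if the L\'evy measure is finite). Averaged over the spending rate, the normalized number of ruin times converges as $N\to\infty$ to the distribution function in the free multiplicative law of large numbers. The limit is described by a free Kendall identity, which we prove for every probability measure on $[0,\infty)$ other than a Dirac measure.
\end{abstract}

\section{Introduction}

Throughout, $\Pp$ is the set of Borel probability measures on $[0,\infty)$, $\ID$ is its subset of classically infinitely divisible laws, and $D_c$ is the push-forward by $y\mapsto cy$. Tucci \cite{T10} and Haagerup and M\"oller \cite{HM13} proved the free multiplicative law of large numbers: for $\rho\in\Pp$, the image of $\rho^{\boxtimes n}$ under $y\mapsto y^{1/n}$ has a weak limit $\Phi(\rho)$. If $\sigma\in\Pp$ has distribution function $F$, its classical, free and Boolean {\it max-convolution powers} $\sigma^{\lor t}$, $\sigma^{\fmax t}$ and $\sigma^{\bmax t}$ have the distribution functions
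\[
F^t,\qquad \max\{0,tF-(t-1)\},\qquad \frac{F}{t-(t-1)F}.
\]
Here $t\ge1$ in the free case and $t>0$ in the other two.

In \cite{U21}, Ueda discovered the relations
\begin{align}\label{eq:U1}
\Phi(D_{1/t}(\rho^{\boxplus t}))=\Phi(\rho)^{\fmax t},\qquad
\Phi(D_{1/t}(\rho^{\uplus t}))=\Phi(\rho)^{\bmax t}.
\end{align}
To include classical convolution, he defined $\Psi:=\mathcal X^\lor\circ\Phi\circ\mathcal X^{-1}$ on $\ID$, where $\mathcal X:\Pp\to\ID$ is the Boolean-to-classical Bercovici--Pata bijection and $\mathcal X^\lor$ sends $F$ to $\exp(1-1/F)$. He obtained
\begin{align}\label{eq:U2}
\Psi(D_{1/t}(\mu^{*t}))=\Psi(\mu)^{\lor t},\qquad \Lambda^\lor\circ\Psi=\Phi\circ\Lambda,
\end{align}
where $\Lambda$ is the classical-to-free Bercovici--Pata bijection \cite{BP99} and $\Lambda^\lor$ sends $F$ to $\max\{0,1+\log F\}$.

In \cite{HU21}, Hasebe and Ueda found further identities of this kind and noted the lack of a conceptual explanation for \eqref{eq:U1}. Related formulas for Brown measures appear in \cite{COR24,Ka26}. The operator $\Psi$ is obtained by transport through two bijections, and its definition does not say what it measures. We ask: {\it of which event is $\Psi(\mu)([0,x])$ the probability, and does the same event produce $\Phi$ in a noncommutative setting?} The answer is that the event is ruin, and that it does.

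Let $\mu\in\ID$ have drift $\gamma\ge0$ and L\'evy measure $\nu$, so that its Laplace transform is $\exp(-\gamma s-\int(1-e^{-sy})\nu(dy))$. We always assume $\nu\neq0$. For $N\ge1$, let $(t_i,y_i)$ be a Poisson point process on $(0,\infty)^2$ with intensity $N\,dt\,\nu(dy)$. Let $u_i\in\C^N$ be independent complex Gaussian vectors with covariance $N^{-1}I$. Put
\begin{align}\label{eq:X}
X_t=X^N_t:=\gamma tI+W_t,\qquad W_t:=\sum_{t_i\le t}y_iu_iu_i^*.
\end{align}
This is the matrix model of $\Lambda$ due to Benaych-Georges \cite{BG05} and Cabanal-Duvillard \cite{CD05}, with Gaussian vectors in place of unit vectors. For $N=1$ it is the subordinator of $\mu$, with each jump multiplied by an independent standard exponential variable.

In Section 3.1, we deduce the scalar answer from classical fluctuation theory.

\begin{theorem}\label{thm:scalar}
Let $\mu\in\ID$ not be a Dirac measure, and let $N=1$. For $a>0$, the law of
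\[
Z_a:=\inf_{t>a}\frac{X_t}{t-a}
\]
is $\Psi(\mu)^{\lor a}$. If $\mathbf e$ is a standard exponential variable independent of $X$, the law of $Z_{a\mathbf e}$ is $\Phi(\mathcal X^{-1}(\mu))^{\bmax a}$.
\end{theorem}

Think of a company with initial capital $ax$, income $X_t$ and spending rate $x$. Its surplus $X_t-x(t-a)$ becomes negative at some time exactly when $Z_a<x$. The classical and Boolean power relations in \eqref{eq:U1} and \eqref{eq:U2} both express the change of scale $X_t\mapsto X_{at}/a$.

Now let $N$ be arbitrary, and fix $a>0$ and $x>\gamma$. Each unit vector $v\in\C^N$ is ruined at the time
\[
\tau(v):=\inf\{t\ge0:\langle X_tv,v\rangle<x(t-a)\}.
\]
We keep the vectors which are eigenvectors of $X$ at the moment of their ruin. Precisely, $t<\infty$ is a {\it ruin time of multiplicity $d\ge1$} if $\ker(X_t-x(t-a)I)$ has dimension $d$ and $\tau(v)=t$ for all its unit vectors. Let $R^N_{a,x}$ be the counting measure of the ruin times with multiplicity, and let $|R^N_{a,x}|$ be their number.

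For $N=1$ there is at most one ruin time. As a process in $a$, it is a killed subordinator which is again of the form \eqref{eq:X}. It therefore has its own matrix model $T^N_{a,x}$, a Hermitian matrix of random size at most $N$ (see Section 2.3). In Section 3.2, we prove that passing to matrices commutes, in the mean, with passing to ruin times. Put
\[
L_N(F):=F^N\sum_{p=0}^{N-1}\Big(1-\frac pN\Big)\frac{(-N\log F)^p}{p!},\qquad 0<F\le1.
\]

\begin{theorem}\label{thm:matrix}
Let $\mu\in\ID$ not be a Dirac measure, and let $N\ge1$ and $a>0$. For Lebesgue-almost every $x>\gamma$, and for every $x>\gamma$ if $\nu$ is finite, we have
\[
\E\int\varphi\,dR^N_{a,x}=\E\Tr\varphi(T^N_{a,x})
\]
for all Borel functions $\varphi\ge0$. In particular, for these $x$,
\begin{align}\label{eq:count}
\frac1N\,\E|R^N_{a,x}|=L_N\big(\Psi(\mu)^{\lor a}([0,x])\big).
\end{align}
\end{theorem}

We have $L_1(F)=F$ and $L_N(F)\to\Lambda^\lor(F)$. Moreover, $L_N(F)$ is the mean spectral distribution function of the $N\times N$ model of $\Lambda^\lor$ constructed by Benaych-Georges and Cabanal-Duvillard from maxima in the spectral order \cite[Section 4.5]{BC10}. Thus \eqref{eq:count} connects their additive model with their max model in every dimension.

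In Section 3.3, we turn to free convolution. Kendall's identity \cite{Ke57} says that, if a subordinator has densities $p_t$, its ruin time has density $(ax/t)p_t(x(t-a))$. We insert free convolution powers into this expression. For $\rho\in\Pp$ and $t>1$, let $p_t$ be the density of the absolutely continuous part of $\rho^{\boxplus t}$, in the version given by Stieltjes inversion. Define
\[
\kappa_{a,x}(dt):=\frac{ax}{t}\,p_t(x(t-a))\one_{(a,\infty)}(t)\,dt+\sum_{r\ge a}\rho^{\boxplus r}(\{x(r-a)\})\,\delta_r(dt).
\]

\begin{theorem}\label{thm:free}
Let $\rho\in\Pp$ not be a Dirac measure. For all $x>0$ and $a\ge1$,
\[
\kappa_{a,x}([a,\infty))=\Phi(\rho)^{\fmax a}([0,x]).
\]
If $x\ge\int y\,\rho(dy)$, then the $\kappa_{a,x}$ are probability measures and $\kappa_{a,x}=\kappa_{1,x}^{\boxplus a}$. In this case the translate of $\kappa_{1,x}$ by $-1$ has S-transform $xS_\rho-1$.
\end{theorem}

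No infinite divisibility is assumed here. For every atomless $\rho\in\Pp$, the limit in the {\it multiplicative} law of large numbers is thus a linear functional of the {\it additive} semigroup:
\[
\Phi(\rho)([0,x])=x\int_1^\infty p_t(x(t-1))\,\frac{dt}{t}.
\]

The closest earlier results known to us are the following. In the appendix to \cite{BP99}, Biane proved a duality between free stable densities of indices $\alpha$ and $1/\alpha$. Its spectrally one-sided case is an instance of Theorem \ref{thm:free}. In \cite{BH11}, Bryc and Hassairi defined reciprocal pairs of measures by a functional equation for their R-transforms, which corresponds to the last assertion of that theorem. In \cite{Ku18}, Kuznetsov used the classical Kendall identity to prove an integral identity between a free regular semigroup and a classical one. The derivation of the scalar Kendall identity from the ballot theorem is well known (see \cite{CM18}), and we adapt it to eigenvectors.

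In Section 4, we work out examples. In Section 5, we show that $\kappa_{1,x}$ is the limit of the ruin times of large matrices.

\begin{theorem}\label{thm:LLN}
Let $\mu\in\ID$ not be a Dirac measure, and define $\kappa_{1,x}$ from $\rho=\Lambda(\mu)$. For every bounded interval $J\subset(\gamma,\infty)$ and every bounded continuous function $\varphi$ on $[1,\infty)$,
\[
\frac1N\int_J\Big(\int\varphi\,dR^N_{1,x}\Big)dx\longrightarrow\int_J\Big(\int\varphi\,d\kappa_{1,x}\Big)dx\qquad\text{in }L^1(\Prob)
\]
as $N\to\infty$. In particular, $N^{-1}\int_J|R^N_{1,x}|\,dx\to\int_J\Phi(\Lambda(\mu))([0,x])\,dx$ in $L^1(\Prob)$.
\end{theorem}

The proof uses the average over $x$. We do not claim concentration at a single rate $x$.

\section{Preliminaries}

\subsection{Complete Bernstein functions and the operator $\Phi$}

A {\it complete Bernstein function} is a function
\begin{align}\label{eq:CBF}
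f(s)=k+\gamma s+\int_{(0,\infty)}\frac{sy}{1+sy}\,\nu(dy),
\end{align}
with $k,\gamma\ge0$ and $\int\min\{1,y\}\,\nu(dy)<\infty$. Equivalently, $f$ is analytic on $\C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and satisfies $\im f\ge0$ on the upper half-plane $\C^+$. The formula
\begin{align}\label{eq:fsigma}
\frac1{1+f_\sigma(s)}=\int\frac{\sigma(dy)}{1+sy}
\end{align}
gives a bijection $\sigma\mapsto f_\sigma$ from the nonzero measures on $[0,\infty)$ of mass at most one onto these functions (see \cite[Theorems 6.2 and 7.3]{SSV12}). The mass of $\sigma$ is $1/(1+k)$.

Values and derivatives at boundary points of $\C^+$ are understood as nontangential limits. By dominated convergence,
\begin{align}\label{eq:atomf}
\sigma(\{\alpha\})=\lim_{s\to-1/\alpha}\frac{1+s\alpha}{1+f_\sigma(s)},\qquad\alpha>0.
\end{align}
So $\sigma(\{\alpha\})=m>0$ if and only if $f_\sigma(-1/\alpha)=-1$ and $f_\sigma'(-1/\alpha)=\alpha/m$.

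Let $\sigma\in\Pp$ not be a Dirac measure, and write $f=f_\sigma$ as in \eqref{eq:CBF}. Then $k=0$ and $\nu\ne0$. On $(0,\infty)$, the ratio $f(s)/s$ decreases strictly from $\int y\,\sigma(dy)$ to $\gamma=(\int y^{-1}\sigma(dy))^{-1}$. The definition of the S-transform and the description of $\Phi$ in \cite{HM13} read
\begin{align}\label{eq:HM}
S_\sigma\Big(\frac1{1+f(s)}-1\Big)=\frac s{f(s)},\qquad
\Phi(\sigma)\Big(\Big[0,\frac{f(s)}s\Big]\Big)=\frac1{1+f(s)},\qquad s>0.
\end{align}
In particular, $\Phi(\sigma)([0,x])=0$ for $0<x\le\gamma$.

If $\mu\in\ID$ has drift $\gamma$ and L\'evy measure $\nu$, then $\mathcal X^{-1}(\mu)$ is the measure $\sigma$ whose function $f_\sigma$ is \eqref{eq:CBF} with $k=0$ and the same $\gamma,\nu$ (see \cite[Section 4.1]{HU21}).

\begin{lemma}[{\cite[Section 4]{BB05}, \cite[Section 3]{Hu15}}]\label{lem:BB}
Let $g:\C^+\to\C^+$ be analytic with $g(iy)/y\to0$ as $y\to\infty$. For each $z\in\C^+\cup\R$ there is exactly one $w=\omega(z)$ such that $w=z+g(w)$ and either $w\in\C^+$, or $w\in\R$ and $g'(w)\le1$. The function $\omega$ is continuous on $\C^+\cup\R$ and is an analytic self-map of $\C^+$.
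\end{lemma}

For $f=f_\sigma$ as above and $x>\gamma$, apply the lemma with $g(s)=(f(s)-\gamma s)/(x-\gamma)$ and $z=q/(x-\gamma)$. We obtain a continuous function $s_x$ on $\C^+\cup\R$, where $s_x(q)$ is the unique solution of
\begin{align}\label{eq:sx}
xs-f(s)=q
\end{align}
that lies in $\C^+$ or is real with $f'(s)\le x$.

\begin{lemma}\label{lem:k}
For $q\ge0$, $s_x(q)$ is the largest root of \eqref{eq:sx} in $[0,\infty)$. Both $s_x$ and $f\circ s_x$ are complete Bernstein functions. With $k(x):=xs_x(0)$, we have
\[
\Phi(\sigma)([0,x])=\frac1{1+k(x)},\qquad \Psi(\mathcal X(\sigma))([0,x])=e^{-k(x)}.
\]
\end{lemma}

\begin{proof}
The function $xs-f(s)$ is convex on $[0,\infty)$, vanishes at $0$ and tends to infinity. For $q>0$ it takes the value $q$ at a single point, with positive derivative, so this point is $s_x(q)$. The case $q=0$ follows by continuity. By reflection, $s_x$ and $f\circ s_x$ are complete Bernstein functions.

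If $x<\int y\,\sigma(dy)$, then $s_x(0)>0$, and \eqref{eq:HM} at $s=s_x(0)$ gives the formula for $\Phi$. Otherwise $s_x(0)=0$ and both sides equal $1$. The formula for $\Psi$ follows from its definition.
\end{proof}

\subsection{Free additive convolution powers}

Write $G_\rho(z)=\int(z-y)^{-1}\rho(dy)$ and $F_\rho=1/G_\rho$. Let $\rho\in\Pp$ not be a Dirac measure, and let $t=1+r>1$. Let $\omega_t$ be the function of Lemma \ref{lem:BB} for
\begin{align}\label{eq:g}
g(w)=r(F_\rho(w)-w)=rwf_\rho(-1/w).
\end{align}
By \cite{BB04,BB05}, the measure $\rho^{\boxplus t}$ has no singular continuous part, and
\begin{align}\label{eq:power}
G_{\rho^{\boxplus t}}(z)=\frac r{t\omega_t(z)-z},\qquad
\rho^{\boxplus t}(\{t\alpha\})=\max\{0,t\rho(\{\alpha\})-r\}.
\end{align}
We take $p_t(y)=-\pi^{-1}\lim_{\varepsilon\downarrow0}\im G_{\rho^{\boxplus t}}(y+i\varepsilon)$ where this limit exists and is finite, and $p_t(y)=0$ elsewhere. The measure $D_{1/t}(\rho^{\boxplus t})$ has the same mean as $\rho$, and its S-transform is $S_\rho(z/t)$ (see \cite{BN08}).

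\subsection{First passage times and the ballot theorem}

Let $\mu\in\ID$, $f=f_{\mathcal X^{-1}(\mu)}$ and $x>\gamma$. Since $|u_i|^2$ is standard exponential when $N=1$, we have $\E e^{-sX^1_t}=e^{-tf(s)}$. The L\'evy process $t-X^1_t/x$ has no positive jumps, and its Laplace exponent is $\theta-f(\theta/x)$. The scalar ruin time $\tau_{a,x}$ is its first passage time above $a$. By \cite[Theorem VII.1]{Be96} and Lemma \ref{lem:k},
\begin{align}\label{eq:passage}
\E\big[e^{-q\tau_{a,x}};\tau_{a,x}<\infty\big]=e^{-axs_x(q)},\qquad
xs_x(q)=k(x)+\gamma_xq+\int\frac{qy}{1+qy}\,\nu_x(dy)
\end{align}
for $q\ge0$, with some drift $\gamma_x$ and L\'evy measure $\nu_x$.

We extend \eqref{eq:X} to L\'evy measures with a finite mass at $y=\infty$. In that case we sum over the finite $y_i$ only, and compress the resulting matrix to the orthogonal complement of those $u_i$ for which $t_i\le t$ and $y_i=\infty$. Let $T^N_{a,x}$ be this matrix at time $a$, for the drift $\gamma_x$ and the L\'evy measure $\nu_x+k(x)\delta_\infty$. Its size is almost surely $\max\{0,N-\Pi\}$, where $\Pi$ is a Poisson variable with mean $Nak(x)$. By \eqref{eq:passage},
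\begin{align}\label{eq:T1}
\E\Tr\varphi(T^1_{a,x})=\E[\varphi(\tau_{a,x});\tau_{a,x}<\infty].
\end{align}

We shall use Tak\'acs's ballot theorem in the following time-reversed form.

\begin{lemma}[{\cite[\S13]{Ta67}}]\label{lem:ballot}
Let $w_i\ge0$ have a finite sum $\ell$, and let the $t_i$ be independent and uniform on $[0,t]$. Put $S_r=\sum_{t_i\le r}w_i$. For $c>0$,
\[
\Prob\big(S_t-S_r\le c(t-r)\text{ for all }r\in[0,t]\big)=\max\Big\{0,1-\frac\ell{ct}\Big\}.
\]
\end{lemma}

\subsection{Compound Wishart matrices}

The next lemma is a resummation of the moment formula of Hanlon, Stanley and Stembridge \cite{HSS92}. The device of summing over the dimension goes back to Harer and Zagier \cite{HZ86}.

\begin{lemma}\label{lem:HZ}
Let the L\'evy measure in \eqref{eq:X} be allowed a finite mass at $\infty$. For $t>0$, $0<\lambda<1$ and Borel $\varphi\ge0$,
\[
\sum_{N\ge1}\lambda^2(1-\lambda)^{N-1}\,\E\Tr\varphi(NX^N_{t/N})=\E\Tr\varphi(\lambda^{-1}X^1_{\lambda t}).
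\]
\end{lemma}

\begin{proof}
Put $q=1-\lambda$. First fix $y_1,\dots,y_n\in(0,\infty)$, and let $A_N=\sum y_ig_ig_i^*$ with independent standard complex Gaussian vectors $g_i\in\C^N$. By \cite{HSS92}, the Schur function $s_\theta$ of the eigenvalues satisfies
\[
\E s_\theta(A_N)=s_\theta(y)\prod_{(i,j)\in\theta}(N+j-i).
\]
The $m$-th power sum is $\sum_{b=0}^{m-1}(-1)^bs_{(m-b,1^b)}$. For the hook $(m-b,1^b)$ the product above is $m!\binom{N+m-b-1}{m}$, and
\[
\sum_{N\ge1}q^{N-1}\binom{N+m-b-1}{m}=q^b\lambda^{-m-1}.
\]
Hence, for $m\ge1$, Pieri's rule gives
\[
\sum_{N\ge1}\lambda^2q^{N-1}\frac{\E\Tr(\lambda A_N)^m}{m!}
=\lambda\sum_{b=0}^{m-1}(-q)^bs_{(m-b,1^b)}(y)
=\sum_{b=0}^m(-q)^bs_{(1^b)}(y)s_{(m-b)}(y).
\]
This is the coefficient of $z^m$ in
\[
\prod_i\frac{1-qzy_i}{1-zy_i}=\prod_i\Big(q+\frac\lambda{1-zy_i}\Big).
\]
The product is the moment generating function of $\sum y_i\beta_i\mathbf e_i$, where the $\beta_i$ are Bernoulli with mean $\lambda$, the $\mathbf e_i$ are standard exponential, and all are independent. This law is determined by its moments, and $\sum_NN\lambda^2q^{N-1}=1$. Therefore
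\[
\sum_{N\ge1}\lambda^2q^{N-1}\,\E\Tr\varphi(A_N)=\E\varphi\Big(\lambda^{-1}\sum y_i\beta_i\mathbf e_i\Big).
\]

For continuous $\varphi$ with compact support, dominated convergence extends this to summable sequences $(y_i)$. We may also let finitely many $y_i$ tend to infinity, since the eigenvalues that stay bounded converge to those of the compression. Finally, translate by $\gamma t$ and average over a Poisson process $(y_i)$ with intensity $t\nu$. The points with $\beta_i=1$ have intensity $\lambda t\nu$, which gives the assertion for such $\varphi$. Both sides are integrals against finite measures, so it holds for all Borel $\varphi\ge0$.
\end{proof}

We also note that, for fixed $t$, the nonzero eigenvalues of $W_t$ are almost surely simple. If there are at most $N$ jumps, the discriminant of the Gram matrix of the $\sqrt{y_i}u_i$ is a nonzero polynomial in the real coordinates of the $u_i$. If there are more, the discriminant of $W_t$ is a nonzero polynomial in the coordinates of any $N$ of the vectors, the others being fixed.

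\section{Proof of main theorems}

\subsection{Proof of Theorem \ref{thm:scalar}}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
For $x>\gamma$, the events $\{Z_a<x\}$ and $\{\tau_{a,x}<\infty\}$ coincide. By \eqref{eq:passage} with $q=0$,
\[
\Prob(Z_a<x)=e^{-ak(x)},\qquad \Prob(Z_{a\mathbf e}<x)=\frac1{1+ak(x)}.
\]
By Lemma \ref{lem:k}, these are the values at $x$ of the distribution functions of $\Psi(\mu)^{\lor a}$ and $\Phi(\mathcal X^{-1}(\mu))^{\bmax a}$. All four laws are carried by $[\gamma,\infty)$, so taking limits from the right in $x$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:matrix}}

The key observation is that the eigenvectors of $X_t$ do not depend on when the jumps before $t$ occurred. The ballot theorem can therefore be applied along each eigenvector.

Fix $N$ and $a$. Let $\ell_1(t)\le\dots\le\ell_N(t)$ be the eigenvalues of $W_t$, with orthonormal eigenvectors $v_j(t)$ chosen as Borel functions of $W_t$. For $t>a$, put $H_t:=X_t/(t-a)$. Its eigenvalues are
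\[
h_j(t)=\frac{\gamma t+\ell_j(t)}{t-a}\ge\gamma.
\]
Let $B_j(t)$ be the indicator of the event that
\begin{align}\label{eq:above}
\langle X_rv_j(t),v_j(t)\rangle\ge h_j(t)(r-a)
\end{align}
for all $r\in[0,t]$. Let $\mathcal G_t$ be the $\sigma$-field generated by the points $(t_i,y_i,u_i)$ with $t_i>t$ and by the unordered collection of the marks $(y_i,u_i)$ with $t_i\le t$. The matrices $X_r$, $r\ge t$, are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the times $t_i\le t$ are independent and uniform on $[0,t]$.

\begin{proposition}\label{prop:ballot}
Let $\psi(t,x)\ge0$ be a Borel function vanishing for $x\le\gamma$. Almost surely,
\begin{align}\label{eq:area}
\int_\gamma^\infty\!\!\int_{(a,\infty)}\psi(t,x)\,R^N_{a,x}(dt)\,dx
=\int_a^\infty\sum_{j=1}^N\psi(t,h_j(t))\frac{h_j(t)-\gamma}{t-a}B_j(t)\,dt.
\end{align}
For fixed $t>a$, on the event $\{h_j(t)>\gamma\}$,
\begin{align}\label{eq:b}
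\E[B_j(t)\mid\mathcal G_t]=b_j(t):=\frac{ah_j(t)}{(h_j(t)-\gamma)t}.
\end{align}
Consequently,
\begin{equation}\label{eq:mean}
\begin{split}
\E\int_\gamma^\infty\!\!\int\psi(t,x)\,R^N_{a,x}(dt)\,dx
={}&\E[\dim\ker X_a]\int_\gamma^\infty\psi(a,x)\,dx\\
&+\int_a^\infty\E\Tr[\psi(t,H_t)H_t]\,\frac{a\,dt}{t(t-a)}.
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Fix $t>a$ and suppose $h=h_j(t)>\gamma$. Put
\begin{align}\label{eq:w}
w_{ij}:=y_i|\langle u_i,v_j(t)\rangle|^2,\qquad S_r:=\sum_{t_i\le r}w_{ij}\qquad(r\le t).
\end{align}
The weights are $\mathcal G_t$-measurable, and $S_t=\ell_j(t)=(h-\gamma)t-ah$. Equality holds in \eqref{eq:above} at $r=t$, so \eqref{eq:above} is equivalent to $S_t-S_r\le(h-\gamma)(t-r)$. Lemma \ref{lem:ballot} gives \eqref{eq:b}.

The process $\Tr W$ is a subordinator without drift, so $\Tr(W_{t+\varepsilon}-W_t)=o(\varepsilon)$ almost surely \cite[Proposition III.8]{Be96}. As $h>\gamma$, every unit vector $v$ in the eigenspace of $\ell_j(t)$ satisfies $\langle X_rv,v\rangle<h(r-a)$ for $r$ slightly larger than $t$. This eigenspace is almost surely either a line or $\ker W_t$. In the second case, $\langle X_rv,v\rangle=\gamma r$ on $[0,t]$ for all its unit vectors. Hence, almost surely, $B_j(t)=1$ if and only if $t$ is a ruin time for the rate $x=h_j(t)$. By Fubini's theorem, almost surely this equivalence holds for almost every $t$ with $h_j(t)>\gamma$.

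By Weyl's inequalities, the increments of $\ell_j$ lie between $0$ and those of $\Tr W$. So $\ell_j$ is a nondecreasing pure jump function. On compact subintervals of $(a,\infty)$, the function $h_j$ is therefore the sum of its jumps and a Lipschitz function with derivative $-(h_j-\gamma)/(t-a)$. For measurable $\beta\ge0$ it follows that
\[
\int\sum_{t>a:\,h_j(t)=x}\beta(t)\,dx=\int_a^\infty\beta(t)\frac{h_j(t)-\gamma}{t-a}\,dt.
\]
To see this, fill in each jump by a linear piece of slope one, and apply the area formula to the resulting Lipschitz function with weight zero on the inserted intervals (compare \cite{BY14}). Take $\beta(t)=\psi(t,h_j(t))$ if $t$ is a ruin time for the rate $h_j(t)>\gamma$, and $\beta(t)=0$ otherwise. Summing over $j$ gives \eqref{eq:area}.

There is no ruin time before $a$. The $o(\varepsilon)$ estimate at $t=a$ shows that $R^N_{a,x}(\{a\})=\dim\ker X_a$ almost surely. Taking expectations in \eqref{eq:area} and using \eqref{eq:b}, we get \eqref{eq:mean}.
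\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
For $c>0$, replacing $X_t$ by $cX_{t/c}$ and $a$ by $ca$ multiplies all ruin times by $c$. A change of variable shows that \eqref{eq:mean} holds for the rescaled process too. Let $\widehat R^N_{a,x}$ be the ruin measure of the process $NX^N_{t/N}$, and put $\widehat T^N_{a,x}:=NT^N_{a/N,x}$. It suffices to prove the first assertion for $\widehat R$ and $\widehat T$, for every $a>0$.

Let $\varphi\ge0$ be continuous with compact support, let $J\subset(\gamma,\infty)$ be a bounded interval, and take $\psi(t,x)=\varphi(t)\one_J(x)$. The right side of \eqref{eq:mean} is linear in the mean eigenvalue counting measures of the process at fixed times. By Lemma \ref{lem:HZ}, its sum over the processes $NX^N_{t/N}$, with weights $\lambda^2(1-\lambda)^{N-1}$, equals the same expression for the scalar process $\lambda^{-1}X^1_{\lambda t}$. The ruin time of that process is $\lambda^{-1}\tau_{\lambda a,x}$. Thus
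\[
\sum_{N\ge1}\lambda^2(1-\lambda)^{N-1}\int_J\E\int\varphi\,d\widehat R^N_{a,x}\,dx
=\int_J\E\varphi(\lambda^{-1}\tau_{\lambda a,x})\,dx,
\]
where $\varphi(\infty)=0$. On the other hand, Lemma \ref{lem:HZ} applied to $T$, together with \eqref{eq:T1}, gives
\begin{align}\label{eq:Tseries}
\sum_{N\ge1}\lambda^2(1-\lambda)^{N-1}\,\E\Tr\varphi(\widehat T^N_{a,x})=\E\varphi(\lambda^{-1}\tau_{\lambda a,x}).
\end{align}
The right side is continuous in $x$ by \eqref{eq:passage}, since $s_x(q)$ is continuous in $x$ for $q>0$. The $N$-th coefficient on the left is bounded by $N\|\varphi\|_\infty$. By compactness and uniqueness of power series, each coefficient is also continuous in $x$.

Integrate \eqref{eq:Tseries} over $J$, divide both series by $\lambda^2$, and compare coefficients of powers of $1-\lambda$. Since $J$ is arbitrary,
\begin{align}\label{eq:ae}
\E\int\varphi\,d\widehat R^N_{a,x}=\E\Tr\varphi(\widehat T^N_{a,x})
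\end{align}
for almost every $x>\gamma$. Using a countable determining family of functions $\varphi$, we conclude that the two mean measures agree for almost every $x$.

Suppose now that $\nu$ is finite. It is enough to show that $\E\int\varphi\,dR^N_{a,x}$ is continuous in $x$. Order the jump times as $0=t_0<t_1<\cdots$, and put $A_n=W_{t_n}$. An eigenvalue $\ell$ of $A_n$ with unit eigenvector $v$ produces the ruin time $t=(ax+\ell)/(x-\gamma)$ exactly when
\begin{align}\label{eq:finite}
t_n\le t<t_{n+1}\quad\text{and}\quad (x-\gamma)t_j\le ax+\langle A_{j-1}v,v\rangle\quad(1\le j\le n).
\end{align}
Almost surely these conditions do not depend on the choice of $v$, because $\ell$ is simple or zero. The times $t_j$, $j\ge1$, have continuous laws and are independent of $(A_n)$. So at a given $x$, almost surely none of these inequalities is an equality, and $\int\varphi\,dR^N_{a,x}$ is continuous at $x$. It is bounded by $N\|\varphi\|_\infty(1+K)$, where $K$ is the number of jumps up to the end of the support of $\varphi$. Dominated convergence gives the continuity of the mean, and hence \eqref{eq:ae} for all $x>\gamma$.

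Finally, take $\varphi=1$. With $\Pi$ as in Section 2.3,
\[
\frac1N\E|R^N_{a,x}|=\E\max\Big\{0,1-\frac\Pi N\Big\}=L_N(e^{-ak(x)}),
\]
and Lemma \ref{lem:k} gives \eqref{eq:count}.
\end{proof}

\begin{remark}
The identity holds for mean measures only, since $|R^N_{a,x}|$ can exceed $N$. Take $N=2$, $\gamma=0$ and $\nu=\delta_1$. If $t_1<a<t_2$, then $a$ is a ruin time. If moreover $t_2-a$ is small and $t_3$ is large, then both eigenvalues of $A_2$ satisfy \eqref{eq:finite}. So there are at least three ruin times with positive probability.
\end{remark}

\subsection{Proof of Theorem \ref{thm:free}}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Put $f=f_\rho$, and let $\gamma=(\int y^{-1}\rho(dy))^{-1}$ be its drift. We first treat $a=1$. To each $r>0$ we attach
\[
t=1+r,\qquad \alpha=\frac{xr}t,\qquad w=\omega_t(xr).
\]
Call $r$ {\it regular} if $\rho(\{\alpha\})=0$. All but countably many $r$ are regular.

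If $w=\alpha$, then $F_\rho(\alpha)=0$ and $F_\rho'(\alpha)<\infty$ by Lemma \ref{lem:BB} and \eqref{eq:g}, so $\alpha$ is an atom of $\rho$. Hence, for regular $r$, formula \eqref{eq:power} gives the finite boundary value
\begin{align}\label{eq:Gt}
G_{\rho^{\boxplus t}}(xr)=\frac r{t(w-\alpha)}.
\end{align}
By \eqref{eq:g}, a point $\zeta\in\C^+$ solves $\zeta=xr+g(\zeta)$ if and only if $s=-1/\zeta\in\C^+$ solves
\begin{align}\label{eq:same}
xs-f(s)=-1/r.
\end{align}

\medskip\noindent
{\bf Case I} ($x\le\gamma$). On $\C^+$ we have $\im f(s)>\gamma\im s$, so \eqref{eq:same} has no solution there. Thus $w$ is real, and $p_t(xr)=0$ for regular $r$. Also $\rho(\{0\})=0$, and $\rho(\{\alpha\})/\alpha\le1/\gamma\le1/x$ gives $t\rho(\{\alpha\})\le r$. By \eqref{eq:power}, $\kappa_{1,x}$ has no atoms. So $\kappa_{1,x}=0$, in agreement with $\Phi(\rho)([0,x])=0$.

\medskip\noindent
{\bf Case II} ($x>\gamma$). By Lemma \ref{lem:k} and \eqref{eq:fsigma}, there is a measure $\xi$ on $[0,\infty)$ with
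\[
f_\xi(q)=f(s_x(q))=xs_x(q)-q.
\]
Its mass is $1/(1+k(x))=\Phi(\rho)([0,x])$. We show that its translate by $1$ is $\kappa_{1,x}$. Letting $q\to\infty$ gives $\xi(\{0\})=\rho(\{0\})=\kappa_{1,x}(\{1\})$.

For $z\in\C^+$, formula \eqref{eq:fsigma} reads
\[
G_\xi(z)=\frac1{1+z+xz\,s_x(-1/z)}.
\]
The denominator extends continuously to $z=r$, with value $t(1+\alpha s_0)$, where $s_0=s_x(-1/r)$. If $s_0=-1/\alpha$, then $f(s_0)=xs_0+1/r=-1$ and $f'(s_0)\le x$, so $r$ is not regular by \eqref{eq:atomf}. Hence $G_\xi$ has a finite boundary value at each regular $r$, and the singular part of $\xi$ is carried by a countable set.

Let $r$ be regular. By \eqref{eq:same} and the uniqueness in Lemma \ref{lem:BB}, either $s_0$ and $w$ are both real, or both lie in $\C^+$ and $s_0=-1/w$. In the first case, $G_\xi(r)$ and \eqref{eq:Gt} are both real. In the second case,
\[
G_\xi(r)=\frac w{t(w-\alpha)}=\frac1t+\frac xt\,G_{\rho^{\boxplus t}}(xr).
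\]
In either case, Stieltjes inversion shows that the density of $\xi$ at $r$ is $(x/t)p_t(xr)$.

It remains to compare atoms. Fix $r>0$, and put $m=\rho(\{\alpha\})$ and $q_0=-1/r$. Note that $tm>r$ is equivalent to $xm>\alpha$. Suppose that this holds, and let $s=-1/\alpha+i\varepsilon$. By \eqref{eq:atomf},
\[
q:=xs-f(s)=q_0+i\varepsilon(x-\alpha/m)+o(\varepsilon).
\]
So $q\to q_0$ nontangentially in $\C^+$, and $s_x(q)=s$. Applying \eqref{eq:atomf} to $\xi$, we get
\[
\xi(\{r\})=\lim_{\varepsilon\downarrow0}\frac{r(q-q_0)}{1+f(s)}=\frac{r(x-\alpha/m)}{\alpha/m}=tm-r.
\]
Conversely, suppose that $\xi(\{r\})>0$. Then $1+f_\xi(q)\sim c(q-q_0)$ as $q\to q_0$ nontangentially, with $0<c<\infty$. Since $xs_x(q)=q+f_\xi(q)$, we have
\[
s_x(q)+1/\alpha\sim(1+c)(q-q_0)/x.
\]
Thus $s_x(q)\to-1/\alpha$ nontangentially, and \eqref{eq:atomf} gives $m=\alpha(1+c)/(xc)>\alpha/x$. Therefore, for every $r>0$,
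\[
\xi(\{r\})=\max\{0,tm-r\}=\rho^{\boxplus t}(\{xr\}).
\]
This identifies $\kappa_{1,x}$ and proves the mass formula for $a=1$.

If $x\ge\int y\,\rho(dy)$, then $k(x)=0$ and $\xi\in\Pp$. The first formula of \eqref{eq:HM}, together with the identity $q/f_\xi(q)=xs/f(s)-1$ for $s=s_x(q)$, gives $S_\xi=xS_\rho-1$.

\medskip
Now let $a\ge1$, and mark with a prime the objects built from $\rho'=D_{1/a}(\rho^{\boxplus a})$. Since $\rho'^{\boxplus t}=D_{1/a}(\rho^{\boxplus at})$, a change of variable gives $\kappa_{a,x}=D_a(\kappa'_{1,x})$. Its mass is $\Phi(\rho')([0,x])$, which equals $\Phi(\rho)^{\fmax a}([0,x])$ by \eqref{eq:U1}. If $x$ is at least the common mean of $\rho$ and $\rho'$, then
\[
S_{\xi'}(z)=xS_\rho(z/a)-1=S_\xi(z/a)
\]
for small $z<0$. Hence $\xi'=D_{1/a}(\xi^{\boxplus a})$ and $\kappa_{a,x}=\delta_a\boxplus\xi^{\boxplus a}=\kappa_{1,x}^{\boxplus a}$.
\end{proof}

\section{Examples}

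\subsection{Poisson law and Marchenko--Pastur law}

\begin{example}
Let $\mu$ be the Poisson law with mean one. Then $f(s)=s/(1+s)$ and $k(x)=1-x$ for $0<x<1$. The value $\Psi(\mu)([0,x])=e^{x-1}$ computed in \cite{U21} is thus the ruin probability for a compound Poisson income with exponential jumps. For every $N$ and every $x\in(0,1)$, Theorem \ref{thm:matrix} gives
\[
\E|R^N_{1,x}|=e^{-N(1-x)}\sum_{p=0}^{N-1}(N-p)\frac{N^p(1-x)^p}{p!}.
\]
Here $\rho=\Lambda(\mu)$ is the Marchenko--Pastur law, and $p_t(y)=\sqrt{4t-(y-1-t)^2}/(2\pi y)$ on its support. Therefore
\[
\kappa_{1,x}(dt)=\frac{1-x}{2\pi t}\sqrt{\frac{t_+-t}{t-1}}\,\one_{(1,t_+)}(t)\,dt,\qquad t_+=\Big(\frac{1+x}{1-x}\Big)^2.
\]
Its mass is $x$, in agreement with the fact that $\Phi(\rho)$ is uniform on $(0,1)$.
\end{example}

\subsection{Stable laws and Biane's duality}

\begin{example}
Consider a strictly free stable law of index $\alpha\in(1,2]$ whose support has a finite left endpoint $-c$, and let $p$ be its density. Let $\rho$ be its translate by $c$. Then $\rho\in\Pp$ has mean $c$, and $p_t(y)=t^{-1/\alpha}p(t^{-1/\alpha}(y-ct))$. With $x=c$ we obtain
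\[
\kappa_{a,c}(dt)=ac\,t^{-1-1/\alpha}\,p(-ac\,t^{-1/\alpha})\,dt,\qquad t>a^\alpha.
\]
Hence $\kappa_{a,c}=D_{a^\alpha}(\kappa_{1,c})$. By Theorem \ref{thm:free}, this measure is also $\kappa_{1,c}^{\boxplus a}$. So $\kappa_{1,c}$ is a positive free stable law of index $1/\alpha$. This is the one-sided case of the duality in \cite[Appendix A3]{BP99}.
\end{example}

\subsection{Bernoulli law}

\begin{example}
The law $\rho=(1-b)\delta_0+b\delta_1$, $0<b<1$, is not freely infinitely divisible. Its S-transform is $(1+z)/(b+z)$, so $S_\rho(z)-1=(1-b)/(b+z)$. By Theorem \ref{thm:free}, $\kappa_{1,1}$ is the image of the free Poisson law with rate $b$ under $y\mapsto1+y/(1-b)$.
\end{example}

\section{Limit theorem for ruin times}

Let $a=1$ and $\rho=\Lambda(\mu)$. For fixed $t$, the empirical eigenvalue distribution of $X_t$ converges weakly in probability to $\rho^{\boxplus t}$. Equivalently, that of $W_t$ converges to the law $\varrho$ whose Cauchy transform $G$ satisfies
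\begin{align}\label{eq:MP}
zG(z)-1=t\int\frac{yG(z)}{1-yG(z)}\,\nu(dy),\qquad z\in\C^+.
\end{align}
For finite $\nu$ this is the theorem of Marchenko and Pastur \cite{MP67}. The general case follows by truncation, since the jumps with $y_i\le\varepsilon$ contribute a positive matrix whose mean normalized trace is $t\int_{(0,\varepsilon]}y\,\nu(dy)$.

We need to know that no single jump carries much of a typical eigenvalue.

\begin{lemma}\label{lem:deloc}
For $t,M>0$, the weights in \eqref{eq:w} satisfy
\[
\frac1N\,\E\sum_{j:\,\ell_j(t)\le M}\ \sum_{t_i\le t}w_{ij}^2\longrightarrow0,\qquad N\to\infty.
\]
\end{lemma}

\begin{proof}
Let $u$ be a further Gaussian vector with covariance $N^{-1}I$, independent of $W_t$. Let $m^N_y$ be the spectral measure of $W_t+yuu^*$ with respect to the vector $\sqrt y\,u$. Let $\Delta$ be the diagonal of $[0,M]^2$. By the Mecke formula for Poisson processes, the quantity in the lemma is at most
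\[
t\int\E\big[(m^N_y\otimes m^N_y)(\Delta)\big]\,\nu(dy).
\]
Let $P$ be the spectral projection of $W_t+yuu^*$ for $[0,M]$. Then $yPuu^*P\le MP$, so
\[
m^N_y([0,M])=y\|Pu\|^2\le\min\{M,y\|u\|^2\}.
\]
The integrand is therefore bounded by the $\nu$-integrable function $M\min\{M,y\}$. It suffices to show that it tends to zero for $\nu$-almost every $y$.

By the rank-one resolvent formula, $m^N_y$ has Cauchy transform $yQ/(1-yQ)$, where $Q(z)=u^*(z-W_t)^{-1}u$. Given $W_t$, the variable $Q(z)$ has mean $N^{-1}\Tr(z-W_t)^{-1}$ and variance at most $N^{-1}(\im z)^{-2}$. Hence $Q(z)\to G(z)$ in probability. The total mass $y\|u\|^2$ tends to $y$. So $m^N_y$ converges weakly in probability to the measure $m_y$ of mass $y$ with Cauchy transform $yG/(1-yG)$. As $\Delta$ is closed, we are done if $m_y$ has no atoms.

Let $A$ be the set of $\ell\in\R$ at which $G(\ell+i\varepsilon)$ has a finite real limit as $\varepsilon\downarrow0$. An atom of $m_y$ at $\ell$ forces $G(\ell+i\varepsilon)\to1/y$, so all atoms of $m_y$ lie in $A$. We have $\varrho(A)=0$, because the density of $\varrho$ vanishes almost everywhere on $A$ and its singular part is carried by points where $|G|\to\infty$. Taking imaginary parts in \eqref{eq:MP} and using uniqueness of Poisson integrals gives
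\[
t\int m_y(d\ell)\,\nu(dy)=\ell\,\varrho(d\ell).
\]
Thus $m_y(A)=0$, and so $m_y$ has no atoms, for $\nu$-almost every $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LLN}]
On $[1,\infty)\times(\gamma,\infty)$, consider the measures
\[
U_N:=\frac1NR^N_{1,x}(dt)\,dx,\qquad U:=\kappa_{1,x}(dt)\,dx.
\]
First let $\psi$ be continuous with compact support in $(1,\infty)\times(\gamma,\infty)$. By \eqref{eq:area},
\begin{align}\label{eq:split}
\int\psi\,dU_N=\int_1^\infty\frac1N\Tr[\psi(t,H_t)H_t]\,\frac{dt}{t(t-1)}+\int_1^\infty V_t\,dt,
\end{align}
where
\[
V_t:=\frac1N\sum_{j:\,h_j(t)>\gamma}\psi(t,h_j(t))\frac{h_j(t)-\gamma}{t-1}\big(B_j(t)-b_j(t)\big).
\]
Both integrands are bounded uniformly in $N$ and vanish outside a fixed compact interval. The first term of \eqref{eq:split} therefore converges in $L^1(\Prob)$ to
\[
\int_1^\infty\!\!\int\psi\Big(t,\frac y{t-1}\Big)\frac y{t(t-1)^2}\,\rho^{\boxplus t}(dy)\,dt=\int\psi\,dU.
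\]
For the absolutely continuous part, this equality is the substitution $y=x(t-1)$ at fixed $t$. For an atom $y=t\alpha$ with $\alpha>0$, it is the substitution $x=t\alpha/(t-1)$, for which $|dx|=\alpha(t-1)^{-2}dt$. An atom at zero contributes to neither side.

For the second term it suffices, by bounded convergence, to prove $\E[V_sV_t]\to0$ for fixed $1<s<t$. Define $B^s_j(t)$ by requiring \eqref{eq:above} only for $r\in[s,t]$, and define $V^s_t$ with $B^s_j(t)$ in place of $B_j(t)$. Then $V^s_t$ is $\mathcal G_s$-measurable, and $\E[V_s\mid\mathcal G_s]=0$ by \eqref{eq:b}. Hence $\E[V_sV^s_t]=0$, and we need only show that $\E|V_t-V^s_t|\to0$.

Use the notation \eqref{eq:w}, with $h=h_j(t)>\gamma$. Given $\mathcal G_t$, the process
\[
M_r:=\frac{S_r-rS_t/t}{t-r}=\sum_{t_i\le t}w_{ij}\Big(\frac1t-\frac{\one_{\{t_i>r\}}}{t-r}\Big),\qquad0\le r<t,
\]
is a centered martingale with
\[
\E[M_s^2\mid\mathcal G_t]=\frac s{t^2(t-s)}\sum_{t_i\le t}w_{ij}^2.
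\]
Since $S_t=(h-\gamma)t-h$, inequality \eqref{eq:above} fails at $r$ exactly when $M_r<-h/t$. Doob's inequality gives
\[
\Prob\big(B_j(t)\ne B^s_j(t)\mid\mathcal G_t\big)\le\frac s{h^2(t-s)}\sum_{t_i\le t}w_{ij}^2.
\]
On the support of $\psi$, $h$ is bounded away from zero and $\ell_j(t)$ is bounded. Lemma \ref{lem:deloc} now yields $\E|V_t-V^s_t|\to0$. We have proved that $\int\psi\,dU_N\to\int\psi\,dU$ in $L^1(\Prob)$.

Next consider $t=1$. The dimension of $\ker X_1$ is zero unless $\gamma=0$ and $\nu$ is finite. In that case it is $\max\{0,N-K\}$, where $K$ is Poisson with mean $N\nu((0,\infty))$. In all cases,
\[
\frac1N\dim\ker X_1\longrightarrow\max\{0,1+\log\mu(\{0\})\}=\rho(\{0\})
\]
in $L^1(\Prob)$, the last equality being \cite[Lemma 4.1]{HU21}. Hence $U_N(\{1\}\times J)\to U(\{1\}\times J)$ in $L^1(\Prob)$.

It remains to exclude a loss of mass. By Theorem \ref{thm:matrix}, relation \eqref{eq:U2} and Theorem \ref{thm:free},
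\begin{align*}
\E U_N([1,\infty)\times J)&=\int_JL_N\big(\Psi(\mu)([0,x])\big)\,dx\\
&\longrightarrow\int_J\Phi(\rho)([0,x])\,dx=U([1,\infty)\times J).
\end{align*}
We may assume that $J$ is open. Put $\Omega=(1,\infty)\times J$. Given $\varepsilon>0$, choose a continuous function $0\le\chi\le1$ with compact support in $\Omega$ and $\int_\Omega(1-\chi)\,dU<\varepsilon$. The three limits above imply that $\E\int_\Omega(1-\chi)\,dU_N<\varepsilon$ for large $N$. Apply the first of them to $\psi(t,x)=\varphi(t)\chi(t,x)$, add the contribution of $t=1$, and let $\varepsilon\to0$. This proves the theorem.
\end{proof}

\end{document}
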